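# Three-User Interference Channel with a Strong Half-Duplex Out-of-Band Relay: Sum-Capacity to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A three-user Gaussian interference channel (IC) is studied together with a half-duplex relay that works in a separate band. When the relay links satisfy an explicit rate condition, the sum-capacity is determined to within $30M+6\eta$ bits, where $M$ is the total number of transmit antennas on the IC and $\eta$ is the ratio of the two bandwidths. For equal source-to-relay gains and equal relay-to-destination gains, the condition is that the relay link capacities reach a threshold computed from the IC. The IC matrices are arbitrary: there is no symmetry assumption, interference regime or outage set. Two consequences are derived for single-antenna terminals and equal relay gains. Under weak interference, the relay capacity needed to approach the interference-free rates is found to within a constant. For fully connected channels above the threshold, the degrees of freedom depend on only seven polynomial conditions on the gains. The known loss at rational gains then disappears, and separable coding is strictly suboptimal for every non-degenerate rational channel.

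## I. Introduction

Suppose that several links interfere in one band, and that their terminals can reach a common relay through a second radio interface. Sahin, Simeone and Erkip [1], [2] introduced this model for two links. They called it the IC with an out-of-band relay (IC-OBR), and called the second channel the out-of-band relay channel (OBRC). They asked what the relay should forward and whether the two bands can be coded separately, and they answered both questions under specific conditions on the gains. Tian and Yener [3] later found the symmetric capacity of the symmetric two-user model to within a constant gap. This paper addresses the same questions for three users and arbitrary IC gains.

Two lines of work bear on this problem. The first concerns *ICs with more than two users*, whose capacity depends on the arithmetic of the gains. The fully connected single-antenna three-user IC has $3/2$ degrees of freedom (DoF) for almost all gains [4], but strictly fewer whenever all gains are rational [5]. Constant-gap results have accordingly been obtained for special topologies [6], for sufficiently weak interference [7], or for symmetric gains outside an outage set [8]. Parallel three-user ICs are also known to be inseparable in general [9].

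The second concerns *linear computation broadcast*. There, a server holds uniform data over a finite field, and each receiver knows some linear functions of the data and wants others. Yao and Jafar [10] solved this problem for three receivers by decomposing three subspaces. The types of relay message used below, the form of expression (5), and the pattern of the two converse chains come from their solution. That solution does not directly apply to the IC-OBR. The inputs here are arbitrary codewords, no node holds all of them, and exact intersections of subspaces are unstable under small changes of the gains.

In this paper, we determine the sum-capacity of the three-user IC-OBR to within a constant gap, for all IC matrices, under an explicit rate condition on the relay links. Intersections of subspaces are replaced by parallel sums [11] of precision matrices. Both the converse and the coding scheme then hold with constants that do not depend on the gains. The scheme combines linear hashing of quantized signals [12], [13] with computation over a multiple-access channel [14]. A shared hash was used for a two-user IC with in-band relay reception in [15]. We know of no earlier constant-gap result for the three-user IC-OBR with arbitrary IC gains. We also show that the rate condition cannot simply be dropped.

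## II. System Model

Source $S_k$ sends an independent message $W_k$ to destination $D_k$, for $k=1,2,3$. Source $S_j$ has $M_j$ antennas on the IC, and $M=M_1+M_2+M_3$. The destinations have any numbers of antennas. All signals are real, and all noises are independent and standard Gaussian. On the IC,
$$Y_{k,t}=\sum_{j=1}^3H_{kj}X_{j,t}+Z_{k,t},\qquad t=1,\dots,n,$$
with $\frac1n\sum_tE\|X_{j,t}\|^2\le M_j$. Other power levels are absorbed in the matrices $H_{kj}$.

As in [1], the OBRC has single antennas. It consists of a multiple-access phase and a broadcast phase:
$$Y_{R,t}=\sum_{j=1}^3b_jX_{jR,t}+Z_{R,t},\qquad t=1,\dots,\eta_{MAC}n,$$
$$Y_{Rk,t}=c_kX_{R,t}+Z_{Rk,t},\qquad t=1,\dots,\eta_{BC}n.$$
Here $\eta_{MAC},\eta_{BC}>0$ and $\eta=\eta_{MAC}+\eta_{BC}$. Each OBRC input has unit average power over its phase. The relay codeword is an arbitrary function of the sequence received by the relay, and each destination decodes from its outputs in both bands. The sum-capacity, in bits per use of the IC, is denoted by $C_\Sigma$.

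Let $\mathcal C(x)=\frac12\log_2(1+x)$ and
$$m_j=\eta_{MAC}\,\mathcal C(b_j^2),\qquad r_k=\eta_{BC}\,\mathcal C(c_k^2),\qquad C_0=\min\{\max_jm_j,\ \max_kr_k\}.$$
We call the OBRC *balanced* if the $|b_j|$ are all equal and the $|c_k|$ are all equal.

For positive definite matrices, write $\ell(A)=\frac12\log_2\det A$, and let $A:B=(A^{-1}+B^{-1})^{-1}$ be the parallel sum. It is monotone in each argument, and $A:B\preceq A$. When $i,j,k$ appear together, they are a permutation of $1,2,3$.

## III. Scenario and Achievable Strategies

Consider first a single-antenna IC at high signal-to-noise ratio, whose gain matrix is proportional to the matrix with rows $(1,2,1)$, $(1,1,2)$ and $(2,1,1)$. After decoding, $D_1$ knows $X_1$ and, up to noise, $2X_2+X_3$. Likewise, $D_2$ knows $X_2$ and $X_1+2X_3$. Both can then form $X_1+4X_2+2X_3$, although neither could do so from its IC output alone. A hash bit of this combination therefore serves as a parity check for both destinations.

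In general, the relay forwards hashes of three kinds of linear combination:

1. Combinations that all three destinations can form after decoding. One relay bit gives three checks.
2. Combinations that a given pair of destinations can form. One relay bit gives two checks.
3. Triples of combinations that add up to zero, one for each destination. Two relay bits give three checks.

The rest of the OBRC is used for signal relaying, that is, for independent data.

To quantify these options, let $H_k=[H_{k1}\ H_{k2}\ H_{k3}]$ and $Q_j=I+\sum_kH_{kj}^TH_{kj}$. Let $\tilde Q_j$ be the $M\times M$ matrix with $Q_j$ in its $j$th diagonal block and zeros elsewhere. Define
$$A_k=I+H_k^TH_k,\qquad U_k=A_k+\tilde Q_k. \tag{1}$$
These matrices describe how precisely $D_k$ knows the stacked input $X=(X_1,X_2,X_3)$ before and after decoding.

Let $\Sigma_k$ be the $k$th diagonal block of $A_k^{-1}$. With $X\sim\mathcal N(0,I)$, treating interference as noise gives user $k$ the rate $J_k=-\ell(\Sigma_k)$. Put $J=J_1+J_2+J_3$.

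The three kinds of combination are described by
$$B_0=U_1:U_2:U_3,\qquad B_{ij}=U_i:U_j,\qquad E_i=2\big(U_i:(U_j+U_k)\big). \tag{2}$$
An observation of $X$ with precision $B$ gives $D_k$ the new information $\ell_k(B)=\ell(A_k+B)-\ell(A_k)$. Set
$$\begin{aligned}\alpha&=\min_k\ell_k(B_0),&\beta_{ij}&=\min\{\ell_i(B_{ij}),\ell_j(B_{ij})\},\\ \gamma_i&=\ell_i(B_{ij}+B_{ik}),&\delta_i&=\ell_i(E_i).\end{aligned} \tag{3}$$
Since $B_0\preceq B_{ij}\preceq B_{ij}+B_{ik}\preceq E_i$, we have
$$0\le\alpha\le\beta_{ij}\le\gamma_i\le\delta_i. \tag{4}$$

The net gain from hashing will be
$$G=\min_{(i,j,k)}\ \min\Big\{\delta_i+\beta_{jk},\ \frac{\alpha+\gamma_i+\delta_j+\delta_k}{2}\Big\}. \tag{5}$$
It is obtained with the hash rates
$$\lambda_0=\alpha,\qquad \lambda_{jk}=(G-\alpha-\delta_i)^+,\qquad \lambda_*=G-2\alpha-\lambda_{12}-\lambda_{13}-\lambda_{23},$$
which are shown to be nonnegative in Appendix B. The load on the relay and the rate of the checks received by $D_k$ are, respectively,
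$$\Theta=\lambda_0+\lambda_{12}+\lambda_{13}+\lambda_{23}+2\lambda_*,\qquad \Lambda_k=\lambda_0+\lambda_{ki}+\lambda_{kj}+\lambda_*. \tag{6}$$
Note that
$$\Lambda_1+\Lambda_2+\Lambda_3=G+\Theta. \tag{7}$$
The quantities $J$, $G$ and $\Theta$ are continuous functions of the IC matrices alone.

## IV. Outer Bound

The following bound needs no condition on the relay links.

**Proposition 1 (Outer bound):** For every three-user IC-OBR,
$$C_\Sigma\le C_0+J+G+2.25M+0.8\eta. \tag{8}$$

*Proof:* Appendix A.

## V. Capacity Results

### 1) Sum-Capacity to Within a Constant Gap

Let $\theta$ be the part of the OBRC reserved for hashes, and let $s_k$ be the part reserved for signal relaying to $D_k$. Nonnegative numbers $(\theta,s_1,s_2,s_3)$ are *admissible* if
$$\theta+\sum_{k\in\mathcal S}s_k\le\min\Big\{\max_{k\in\mathcal S}m_k,\ \max_{k\in\mathcal S}r_k\Big\}\quad\text{for every nonempty }\mathcal S\subseteq\{1,2,3\}. \tag{9}$$

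**Proposition 2 (Main result):** Let the IC matrices be arbitrary.

(a) If $(\theta,s_1,s_2,s_3)$ is admissible and $\theta\le\Theta$, the following rates are simultaneously achievable:
$$R_k=\big(J_k+\Lambda_k+s_k-(\Theta-\theta)-9.2M-1.5\eta\big)^+. \tag{10}$$

(b) Suppose that
$$\text{some admissible }(\Theta,s_1,s_2,s_3)\text{ has }\Theta+s_1+s_2+s_3=C_0. \tag{11}$$
Then
$$-27.6M-4.5\eta\ \le\ C_\Sigma-(C_0+J+G)\ \le\ 2.25M+0.8\eta. \tag{12}$$
In particular, the scheme of Sec. III is within $30M+6\eta$ bits of the sum-capacity.

*Proof:* Part (a) is proved in Appendix B. For part (b), add the rates (10) with $\theta=\Theta$, and use (7) and Proposition 1. $\square$

For a balanced OBRC, condition (11) is simply $C_0\ge\Theta$. More generally, it holds if all six link capacities are at least $\Theta$ and some user $k$ has $\min\{m_k,r_k\}=C_0$. One then takes $s_k=C_0-\Theta$ and the other two rates zero. Such a user exists under the bottleneck condition of [1], in which the user with the best relay-to-destination link has $m_k\ge r_k$.

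### 2) Relay Capacity Needed to Remove Weak Interference

For single-antenna terminals we write $h_{kj}$ for $H_{kj}$.

**Proposition 3:** Consider single-antenna terminals and a balanced OBRC, and assume $|h_{jk}|\le|h_{kk}|$ for all $j,k$. Let
$$\Delta=\sum_k\mathcal C(h_{kk}^2)-J-G.$$
If $C_0\ge\Delta$, the rates $(\mathcal C(h_{kk}^2)-35-2\eta)^+$ are simultaneously achievable. Conversely, if the rates $(\mathcal C(h_{kk}^2)-\epsilon)^+$ are simultaneously achievable, then $C_0\ge\Delta-3\epsilon-7-\eta$.

*Proof:* Appendix C.

### 3) Separable and Non-Separable Encoding

Now let the IC gain matrix be $\sqrt P\,h$, where $h$ is a fixed $3\times3$ matrix with nonzero entries. Let $b_j^2=c_k^2=P$ and $\rho=\min\{\eta_{MAC},\eta_{BC}\}$. The OBRC alone then has $\rho$ DoF.

Call $h$ *degenerate* if $h_{ii}h_{jk}=h_{ik}h_{ji}$ for some permutation $(i,j,k)$. Without a relay, such channels have one DoF [9].

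**Proposition 4:** In this setting, $\lim_{P\to\infty}C_\Sigma/\mathcal C(P)$ equals

- (a) $1+\rho$, if $h$ is degenerate;
- (b) $2+\rho$, if $h$ is non-degenerate, $h_{12}h_{23}h_{31}=h_{13}h_{21}h_{32}$, and $\rho\ge1$;
- (c) $\frac32+\rho$, if $h$ is non-degenerate, $h_{12}h_{23}h_{31}\ne h_{13}h_{21}h_{32}$, and $\rho\ge\frac32$.

Moreover, for every such $h$ and every $\rho$, the DoF are at most $\frac32(1+\rho)$.

*Proof:* Appendix C.

Separable coding attains the DoF of the IC plus $\rho$. It is therefore DoF-optimal in case (a), and it loses at least half a DoF in case (b). In case (c), it is DoF-optimal for almost every $h$, by [4]. However, an IC with nonzero rational gains has strictly fewer than $3/2$ DoF [5, Theorem 2]. Hence, for $\rho\ge3/2$, *separable coding loses DoF on every non-degenerate rational channel*. The example of Sec. III is one of them. With non-separable coding, the rationality of the gains no longer matters.

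Proposition 4 also shows that a condition such as (11) is needed. For the matrices of case (b), $\Theta$ has pre-log one and $C_0+J+G$ has pre-log $2+\rho$. For every $\rho<1$ we have $\frac32(1+\rho)<2+\rho$, so (12) fails at large $P$. The threshold is thus tight in pre-log for this family. We do not claim that it is tight for every IC.

## VI. Variable Bandwidth Allocation on the OBRC

Consider a balanced OBRC with nonzero gains $b$ and $c$. Let the split of a given $\eta$ between the two phases be chosen freely before transmission. The largest value of $C_0$ is
$$C_0^*=\eta\,\frac{\mathcal C(b^2)\,\mathcal C(c^2)}{\mathcal C(b^2)+\mathcal C(c^2)},$$
and it is attained when the two phases have equal capacities. The bound (8) depends on the split only through $C_0$. Therefore, if $C_0^*\ge\Theta$, the optimized sum-capacity satisfies (12) with $C_0^*$ in place of $C_0$. In this regime the split can be chosen without knowing the IC, at a cost of at most $30M+6\eta$ bits.

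## VII. Concluding Remarks

Under condition (11), the sum-capacity of the three-user IC-OBR is given, to within a constant, by one log-determinant expression for all IC matrices. It suffices to use Gaussian codebooks on the IC, and to let the relay forward independent data together with hashes of three kinds of linear combination. No Diophantine property of the gains enters the scheme or the bound.

We have not optimized the constants. The paper does not determine the sum-capacity when (11) fails, a regime that includes the three-user IC without a relay. It also leaves open the full capacity region and the case of four or more users.

## Appendix

### A. Proof of Proposition 1

Fix a sequence of codes with vanishing error probability. Terms that vanish as $n\to\infty$ by Fano's inequality are omitted. Let $W=(W_1,W_2,W_3)$, let $X$ be the $M\times n$ matrix of IC inputs, and let $T$ collect the OBRC outputs of all three destinations.

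For $B\succeq0$, let $O_B=B^{1/2}X+Z$, where $Z$ is fresh standard Gaussian noise. Observations $L_aX+Z_a$ with independent standard noises have the sufficient statistic $\sum_aL_a^T(L_aX+Z_a)$. They are therefore jointly equivalent to $O_B$ with $B=\sum_aL_a^TL_a$. This applies in particular to the outputs $Y_k^n$, whose noises are independent of $(W,T)$.

The function $\varphi(B)=\frac1nI(X;O_B|T)$ is thus nondecreasing in the positive semidefinite order. For $B\succ0$, define
$$g(B)=\varphi(B)-\ell(B)=\frac1nh(X+B^{-1/2}Z\,|\,T)-\frac M2\log(2\pi e).$$

*Step 1: Properties of $g$.* Adding independent noise cannot reduce entropy, so $g$ is nonincreasing. The monotonicity of $\varphi$ and the power constraint give, respectively,
$$g(B)\le g(2B)+\frac M2,\qquad g(B)\le\frac M2\ \text{ for }B\succeq I. \tag{13}$$

We claim that, for all $A,B\succ0$,
$$g(A+B)+g\big(2(A:B)\big)\le g(A)+g(B). \tag{14}$$
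Write $A=K\,\mathrm{diag}(x)K^T$ and $B=K\,\mathrm{diag}(y)K^T$ with $K$ invertible. Define $V$ and $V'$ in the same way from the entrywise minimum and maximum of $x$ and $y$. Then $V\preceq A$, $V\preceq B$, $V'=A+B-V$, and
$$\ell(V)+\ell(V')=\ell(A)+\ell(B).$$
Take observations $O_V$, $O_{A-V}$ and $O_{B-V}$ with independent noises. Since conditioning reduces entropy,
$$I(X;O_{A-V}|O_V,O_{B-V},T)\le I(X;O_{A-V}|O_V,T).$$
This says that $\varphi(V')-\varphi(B)\le\varphi(A)-\varphi(V)$. Hence $g(V')+g(V)\le g(A)+g(B)$. Finally, $V'\preceq A+B$ and $V\preceq2(A:B)$, the latter because a minimum is at most a harmonic mean. Since $g$ is nonincreasing, (14) follows.

*Step 2: Decodability.* The observation $O_{A_k}$ is equivalent to $(O_I,Y_k^n)$, and $O_{\tilde Q_k}$ depends on the messages only through $W_k$. Therefore
$$\varphi(U_k)-\varphi(A_k)\le\frac1nH(W_k|Y_k^n,T),$$
which vanishes. Put $w_k=\ell(U_k)-\ell(A_k)$ and $g_k=g(U_k)+w_k$. We obtain $g_k\le g(A_k)\le M/2$. Also, for any $B\succ0$,
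$$\varphi(U_k)\le\varphi(A_k+B)\le g(B)+\ell(A_k+B).$$
In summary,
$$g_k\le\frac M2,\qquad g_k\le g(B)+\ell_k(B)\quad\text{for all }B\succ0. \tag{15}$$

*Step 3: The two bounds in $G$.* Let $\Omega=U_1+U_2+U_3$ and $\Gamma=g(\Omega)+w_1+w_2+w_3$. By (14) and (13),
$$g(\Omega)\le g(U_i)-g(E_i)+g(U_j+U_k),$$
$$g(U_j+U_k)\le g(U_j)+g(U_k)-g(B_{jk})+\frac M2.$$
Using (15) for user $i$ with $B=E_i$, we get
$$\Gamma\le\delta_i+g_j+g_k-g(B_{jk})+\frac M2. \tag{16}$$
Apply the second inequality in (15), with $B=B_{jk}$, to the user that attains $\beta_{jk}$. Apply the first inequality to the other user. This gives
$$\Gamma\le\delta_i+\beta_{jk}+M. \tag{17}$$

Next, $B_{ij}:B_{ik}=(2U_i^{-1}+U_j^{-1}+U_k^{-1})^{-1}\preceq B_0$. So (14) and (13) imply
$$g(B_{ij})+g(B_{ik})\ge g(B_{ij}+B_{ik})+g(B_0)-\frac M2.$$
Add the two versions of (16) that begin with $\delta_j$ and $\delta_k$, and use the last inequality:
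$$2\Gamma\le\delta_j+\delta_k+\big[g_i-g(B_{ij}+B_{ik})\big]+\big[g_1+g_2+g_3-g(B_0)\big]+\frac{3M}2.$$
By (15), the first bracket is at most $\gamma_i$ and the second is at most $\alpha+M$. Together with (17), this yields
$$\Gamma\le G+1.25M. \tag{18}$$

*Step 4: The sum-rate.* By the Cauchy–Schwarz inequality, $H_k^TH_k$ is at most three times its block-diagonal part. Hence $\Omega\preceq4\sum_k\tilde Q_k$ and $\ell(\Omega)\le M+\sum_k\ell(Q_k)$. Moreover,
$$w_k=\tfrac12\log\det(I+Q_k\Sigma_k)\ge\ell(Q_k)-J_k. \tag{19}$$
It follows from (18) that
$$\varphi(\Omega)=\Gamma+\ell(\Omega)-\sum_kw_k\le J+G+2.25M.$$

Since $\Omega\succeq\sum_kH_k^TH_k$, the observation $O_\Omega$ is at least as informative as $(Y_1^n,Y_2^n,Y_3^n)$. Fano's inequality then gives
$$R_1+R_2+R_3\le\frac1nI(W;T)+\varphi(\Omega).$$
By data processing through each phase of the OBRC,
$$\frac1nI(W;T)\le\min\Big\{\eta_{MAC}\,\mathcal C\Big(\sum_jb_j^2\Big),\ \eta_{BC}\,\mathcal C\Big(\sum_kc_k^2\Big)\Big\}\le C_0+\frac\eta2\log3.$$
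This proves (8). $\square$

### B. Proof of Proposition 2(a)

Codebooks, dithers and hash matrices are drawn at random and revealed to all nodes. A good realization is fixed at the end. The power constraints are met in the usual way, by leaving an arbitrarily small fraction of the channel uses idle and suppressing codewords of excessive power.

*Step 1: The hash rates.* We show that $\lambda_*\ge0$ and
$$\lambda_0+\lambda_{jk}\le\beta_{jk},\qquad \lambda_0+\lambda_{ij}+\lambda_{ik}\le\gamma_i,\qquad \Lambda_i\le\delta_i. \tag{20}$$

First, $\lambda_0+\lambda_{jk}=\max\{\alpha,G-\delta_i\}\le\beta_{jk}$ by (4) and (5). If $\lambda_{ij}$ and $\lambda_{ik}$ are both positive, the second sum in (20) equals $2G-\alpha-\delta_j-\delta_k$, which is at most $\gamma_i$. Otherwise, the second inequality follows from the first and (4). The third holds because $\Lambda_i=G-\alpha-\lambda_{jk}$.

If zero, one, two or three of the pair rates are positive, then $\lambda_*$ has, respectively, the form
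$$G-2\alpha,\qquad\delta_i-\alpha,\qquad\delta_i+\delta_j-G,\qquad\alpha+\delta_1+\delta_2+\delta_3-2G.$$
Each is nonnegative by (4) and (5).

*Step 2: Use of the OBRC.* Let $p$ be a sufficiently large prime, and let $\theta'=(\theta-0.64\eta)^+$. We show that the OBRC can perform two tasks at once:

- It delivers to all destinations the sum of three vectors over $\mathbb F_p$, one from each source, at rate $\theta'$.
- It delivers an independent message from $S_k$ to $D_k$ at rate $(s_k-0.8\eta)^+$, for each $k$.

For the multiple-access phase, define $\sigma$ by $\eta_{MAC}\mathcal C(\sigma)=\theta$. By (9), $\sigma\le b_j^2$ for all $j$. The sources encode their vectors with a common linear code over $\mathbb F_p$ and add independent uniform dithers. They represent the symbols by integers in $(-p/2,p/2)$, scaled to arrive with spacing $\sqrt{12\sigma}/p$. Each of these signals arrives with power at most $\sigma$. Source $j$ superimposes a Gaussian codeword for its independent message, with received power $b_j^2-\sigma$.

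The relay first decodes the Gaussian codewords, treating the rest as i.i.d. noise of power at most $1+3\sigma$. Gaussian noise is the worst case for Gaussian inputs. A set $\mathcal S$ of users is therefore allowed a total rate of at least
$$\eta_{MAC}\,\mathcal C\Big(\frac{\max_{j\in\mathcal S}b_j^2-\sigma}{1+3\sigma}\Big)\ge\max_{j\in\mathcal S}m_j-\theta-\frac{\eta_{MAC}}2\log3.$$
By (9), this suffices for the stated rates.

If $\theta'>0$, the relay next subtracts these codewords, rounds to the grid, reduces modulo $p$ and removes the dithers. It obtains the codeword of the desired sum, plus i.i.d. noise distributed as $N_p=\lfloor pZ/\sqrt{12\sigma}\rceil\bmod p$. Here $\lfloor\cdot\rceil$ denotes rounding to the nearest integer. Linear codes achieve every rate below $\log p-H(N_p)$ on this additive channel, and
$$\liminf_{p\to\infty}\big(\log p-H(N_p)\big)\ge\Big[\frac12\log\frac{12\sigma}{2\pi e}\Big]^+\ge\mathcal C(\sigma)-\mathcal C\Big(\frac{2\pi e}{12}\Big)>\mathcal C(\sigma)-0.64.$$
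Thus the relay recovers the sum.

For the broadcast phase, use superposition coding with four layers. The sum comes first, followed by the independent messages in order of increasing $|c_k|$. Assign the layers the nominal rates $\theta$ and $s_k$. Let $\eta_{BC}t_a$ be the total nominal rate of the first $a$ layers, with $t_0=0$, and give layer $a$ the power $2^{-2t_{a-1}}-2^{-2t_a}$.

By (9), a destination with gain $c$ that must decode layer $a$ has $(1+c^2)2^{-2t_a}\ge1$. It can decode that layer at rate
$$\frac12\log\frac{1+c^22^{-2t_{a-1}}}{1+c^22^{-2t_a}}\ge t_a-t_{a-1}-\frac12$$
per use of the broadcast channel. Each nominal rate thus loses at most $\eta_{BC}/2$, which suffices.

*Step 3: Quantized combinations.* For $\tau\in\{0,12,13,23\}$, let $L_\tau=\frac12B_\tau^{1/2}$.

To construct the zero-sum triple, stack $U_1^{1/2},U_2^{1/2},U_3^{1/2}$ into a $3M\times M$ matrix. Let $[K_1\ K_2\ K_3]$ be a $2M\times3M$ matrix whose orthonormal rows span the orthogonal complement of its column space. Put $L_{*k}=K_kU_k^{1/2}$. With $\Omega=U_1+U_2+U_3$, we have $K_k^TK_k=I-U_k^{1/2}\Omega^{-1}U_k^{1/2}$. Therefore
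$$L_{*1}+L_{*2}+L_{*3}=0,\qquad L_{*k}^TL_{*k}=U_k-U_k\Omega^{-1}U_k=\tfrac12E_k\preceq U_k. \tag{21}$$

Let $X\sim\mathcal N(0,I)$. For $\tau\in\{0,12,13,23,*1,*2\}$, split $L_\tau$ into column blocks $L_\tau^{(j)}$, one per source, and define the integer vector
$$q_\tau=\sum_{j=1}^3\big\lfloor L_\tau^{(j)}X_j+d_\tau^{(j)}\big\rceil.$$
The dithers are independent and uniform on the centered unit cube, and $d$ denotes all of them. Set $q_{*3}=-q_{*1}-q_{*2}$.

By the standard property of subtractive dither [16], removing the dithers from $q_\tau$ leaves $L_\tau X+N_\tau$. The noise $N_\tau$ is white, has mean zero, and is independent of the inputs and the channel noises. Its variance is $1/4$, except that $N_{*3}$ has variance $1/2$.

Destination $D_k$ uses the four types in $\mathcal T_k=\{0,ki,kj,*k\}$. Their noises are mutually independent. Write $\lambda_{*k}=\lambda_*$, and let $\lambda(\mathcal T)=\sum_{\tau\in\mathcal T}\lambda_\tau$. We need two entropy bounds.

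The first is
$$H(q_{\mathcal T}|Y_k,d)\ge\lambda(\mathcal T)\quad\text{for all }\mathcal T\subseteq\mathcal T_k. \tag{22}$$
Indeed, the left side is at least $I(X;(L_\tau X+N_\tau)_{\tau\in\mathcal T}|Y_k)$. Given $Y_k$, the input $X$ is Gaussian with covariance $A_k^{-1}$. With the additional observations, the linear estimation error has covariance at most $(A_k+\sum_{\tau\in\mathcal T}B_\tau)^{-1}$, where $B_{*k}$ stands for $E_k$. By the maximum entropy bound, the mutual information is at least $\ell_k(\sum_{\tau\in\mathcal T}B_\tau)$.

This quantity is at least $\delta_k$ if $\mathcal T$ contains $*k$. Otherwise, it is at least $\gamma_k$ if $\mathcal T$ contains both pairs, at least $\beta_{ki}$ if it contains the pair $ki$, and at least $\alpha$ if $\mathcal T=\{0\}$. In each case, (22) follows from (20) and $\lambda_0=\alpha$.

The second bound is
$$H(q_{\mathcal T_k}|X_k,Y_k,d)\le9.2M. \tag{23}$$
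Suppose an integer vector of length $a$ lies within mean squared distance $av$ of a function of the conditioning variables. Adding independent uniform noise shows that its conditional entropy is at most $\frac a2\log(2\pi e(v+\frac1{12}))$.

The estimate $E[X|X_k,Y_k]$ has error covariance at most $U_k^{-1}$. For $\tau\in\{0,ki,kj\}$, we have $L_\tau^TL_\tau\preceq U_k/4$, so we may take $a=M$ and $v=\frac14+\frac14$. For $\tau=*k$, (21) allows $a=2M$ and $v=\frac12+\frac12$. The total is at most
$$\frac{3M}2\log\frac{7\pi e}6+M\log\frac{13\pi e}6<9.2M.$$

*Step 4: Hashing.* Let $\lambda'_\tau=\lambda_\tau\theta'/\Theta$ and $\Lambda'_k=\Lambda_k\theta'/\Theta$, taking these to be zero if $\Theta=0$. Consider $n$ independent copies of the variables of Step 3.

For each $\tau\in\{0,12,13,23,*\}$, draw an independent uniform matrix $F_\tau$ over $\mathbb F_p$ with $\lfloor n\lambda'_\tau/\log p\rfloor$ rows. The relay is to broadcast
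$$F_0q_0^n,\quad F_{12}q_{12}^n,\quad F_{13}q_{13}^n,\quad F_{23}q_{23}^n,\quad F_*q_{*1}^n,\quad F_*q_{*2}^n\pmod p. \tag{24}$$
This vector has rate at most $\theta'$. By linearity, it is the sum of three vectors, each computed by one source. The last two entries also determine $F_*q_{*3}^n$.

Let $\Psi_k$ denote the four hashes of the types in $\mathcal T_k$, and let $V=(Y_k^n,d^n)$. We show that, for any $\epsilon>0$ and all sufficiently large $p$,
$$H(\Psi_k|V,F)\ge n(\Lambda'_k-2\epsilon)-o(n). \tag{25}$$
This is a leftover hashing statement for several sources (compare [17]), and we include its proof.

Let $\bar q=q\bmod p$. Since $q$ has finite entropy, (22) holds for $\bar q$ up to $\epsilon$ when $p$ is large. Call $\bar q^{\,n}$ *typical* if
$$\Pr(\bar q_{\mathcal T}^{\,n}\,|\,V)\le2^{-n(\lambda'(\mathcal T)-2\epsilon)}\quad\text{for all }\mathcal T\subseteq\mathcal T_k.$$
Let $\pi(V)$ be the conditional probability of typicality. By the law of large numbers, $E[\pi(V)]\to1$.

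Fix $V$ and draw two conditionally independent copies of $\bar q^{\,n}$. The probability that both are typical and agree exactly on the types in $\mathcal T$ is at most $2^{-n(\lambda'(\mathcal T)-2\epsilon)}$. The hashes of the remaining types then all agree with probability at most $p^42^{-n(\Lambda'_k-\lambda'(\mathcal T))}$. Summing over $\mathcal T$, both copies are typical and have the same $\Psi_k$ with probability at most $16p^42^{-n(\Lambda'_k-2\epsilon)}$.

Entropy is at least the negative logarithm of the collision probability. Conditioning on typicality, and applying Jensen's inequality to the average over $F$, we obtain
$$H(\Psi_k|V,F)\ge E\Big[\pi(V)\Big(n(\Lambda'_k-2\epsilon)-\log(16p^4)+2\log\pi(V)\Big)\Big].$$
Since $x\log x$ is bounded on $[0,1]$, this proves (25).

*Step 5: Coding on the IC.* By (23) and (25),
$$\begin{aligned}I(X_k^n;Y_k^n,\Psi_k|d^n,F)&=nJ_k+H(\Psi_k|V,F)-H(\Psi_k|X_k^n,V,F)\\&\ge n(J_k+\Lambda'_k-9.2M-2\epsilon)-o(n).\end{aligned}$$

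Regard a block of $n$ symbols, with fresh dithers and hash matrices, as one use of a memoryless channel. The sources use independent Gaussian codebooks over many such blocks. Step 2 delivers the vectors (24) of all blocks, with vanishing error probability. Each destination decodes only its own codeword, from its IC output and its hashes. The rates $(J_k+\Lambda'_k-9.2M)^+$ are thus simultaneously achievable on the IC.

Since $\Lambda_k\le\Theta$, we have
$$\Lambda'_k\ge\Lambda_k-(\Theta-\theta')\ge\Lambda_k-(\Theta-\theta)-0.64\eta.$$
Adding the signal relaying rate $(s_k-0.8\eta)^+$ gives (10). $\square$

### C. Proof of Propositions 3 and 4

*Proposition 3.* The converse is (8) with $M=3$.

For achievability, note that $Q_k\le3(1+h_{kk}^2)$ and $\Sigma_k\ge1/(1+h_{kk}^2)$. The equality in (19) therefore gives $w_k\le\mathcal C(h_{kk}^2)-J_k+1$. Since $A_k+E_k\preceq3U_k$, we get from (20)
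$$\Lambda_k\le\delta_k\le w_k+\tfrac32\log3\le\mathcal C(h_{kk}^2)-J_k+3.4.$$
Hence the numbers $\bar s_k=\mathcal C(h_{kk}^2)-J_k-\Lambda_k+3.4$ are nonnegative. By (7),
$$\Theta+\bar s_1+\bar s_2+\bar s_3=\Delta+10.2\le C_0+10.2.$$
Lowering these four numbers by at most $10.2$ in total gives an admissible $(\theta,s_1,s_2,s_3)$. The rates (10) are then at least $\mathcal C(h_{kk}^2)-34.4-1.5\eta$. $\square$

*Proposition 4.* For a subspace $V\subseteq\mathbb R^3$ with orthogonal projector $\Pi_V$, let $[V]=I+P\Pi_V$. Write $A\asymp B$ if each matrix is at most a constant multiple of the other, uniformly in $P\ge1$. We have $\Pi_V+\Pi_{V'}\asymp\Pi_{V+V'}$ and $[V]^{-1}\asymp P^{-1}I+\Pi_{V^\perp}$. Consequently,
$$[V]+[V']\asymp[V+V'],\qquad[V]:[V']\asymp[V\cap V'].$$

Let $h_k$ be the $k$th row of $h$. Let $V_k$ be the plane spanned by $h_k$ and the $k$th unit vector. Then $A_k\asymp[\mathbb Rh_k]$ and $U_k\asymp[V_k]$. The pre-log of $\ell_k([V])$ is $\dim(V+\mathbb Rh_k)-1$. Also, $J=O(1)$.

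The three planes are distinct, because the cross gains are nonzero. Hence $E_i\asymp[V_i]$, and every $\delta_i$ has pre-log one. Furthermore, $h_i\in V_j$ if and only if $h_{ii}h_{jk}=h_{ik}h_{ji}$.

If $h$ is degenerate, some $\beta_{ij}$ therefore has pre-log zero, and $G$ has pre-log at most one. Proposition 1 gives the upper bound $1+\rho$. A single active user attains it. This proves (a).

If $h$ is non-degenerate, every $\beta_{ij}$ has pre-log one, and so does every $\gamma_i$ by (4). The three planes have normals
$$(0,h_{13},-h_{12}),\qquad(-h_{23},0,h_{21}),\qquad(h_{32},-h_{31},0),$$
whose determinant is $h_{13}h_{21}h_{32}-h_{12}h_{23}h_{31}$.

If the determinant vanishes, the planes share a line, and the pre-logs of $(\alpha,G,\Theta)$ are $(1,2,1)$. Otherwise they are $(0,\frac32,\frac32)$. In both cases the error terms are $O(1)$. Apply Proposition 1, and Proposition 2(a) with $\theta=\min\{\Theta,C_0\}$, $s_1=C_0-\theta$ and $s_2=s_3=0$. The assumptions on $\rho$ give $\Theta-\theta=O(1)$, which proves (b) and (c).

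For the last assertion, let $T$ be as in Appendix A. Fano's inequality gives
$$n(R_i+R_j)\le I(W;T,Y_i^n|W_k)+I(W_j;Y_j^n|Y_i^n,T,W_i,W_k)+o(n).$$
The first term is at most $n(1+\rho)\mathcal C(P)+O(n)$. Given $W_i$ and $W_k$, the difference $Y_j^n-(h_{jj}/h_{ij})Y_i^n$ is a known sequence plus noise of bounded variance. The second term is therefore $O(n)$, uniformly in $P$. Summing over the three pairs gives the bound $\frac32(1+\rho)$. $\square$

## References

[1] O. Sahin, O. Simeone and E. Erkip, "Interference channel with a half-duplex out-of-band relay," arXiv:1005.2251, 2010.

[2] O. Sahin, O. Simeone and E. Erkip, "Interference channel with an out-of-band relay," *IEEE Trans. Inf. Theory*, 2011; arXiv:1007.0267.

[3] Y. Tian and A. Yener, "Symmetric capacity of the Gaussian interference channel with an out-of-band relay to within 1.15 bits," *IEEE Trans. Inf. Theory*, 2012; arXiv:1010.6290.

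[4] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[5] R. Etkin and E. Ordentlich, "On the degrees-of-freedom of the K-user Gaussian interference channel," arXiv:0901.1695; journal version in *IEEE Trans. Inf. Theory*, 2009.

[6] G. Bresler, A. Parekh and D. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2010.

[7] C. Geng, N. Naderializadeh, A. S. Avestimehr and S. A. Jafar, "On the optimality of treating interference as noise," *IEEE Trans. Inf. Theory*, 2015.

[8] O. Ordentlich, U. Erez and B. Nazer, "The approximate sum capacity of the symmetric Gaussian K-user interference channel," *IEEE Trans. Inf. Theory*, 2014.

[9] V. R. Cadambe and S. A. Jafar, "Multiple access outerbounds and the inseparability of parallel interference channels," arXiv:0802.2125, 2008.

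[10] Y. Yao and S. A. Jafar, "The capacity of 3 user linear computation broadcast," *IEEE Trans. Inf. Theory*, 2024.

[11] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, 1969.

[12] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[13] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," *IEEE Trans. Inf. Theory*, 2009.

[14] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[15] P. Razaghi, S.-N. Hong, L. Zhou, W. Yu and G. Caire, "Two birds and one stone: Gaussian interference channel with a shared out-of-band relay of limited rate," *IEEE Trans. Inf. Theory*, 2013.

[16] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, 1992.

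[17] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.
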